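# Phase transition without magnetization in diluted networks of two-state neurons with slowly adapting synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behaviour of a diluted network of two-state neurons whose clipped synapses are rewritten by the Hebb rule with probability $q$ per step. Neurons and synapses are updated alternately, and the connectivity tends to infinity at fixed $q$. For each inverse temperature $\beta\ne\beta_*\simeq2.017$ and all sufficiently small $q>0$, we prove that every solution of the exact mean-field dynamics converges. There is exactly one stationary state for $\beta<\beta_*$. For $\beta>\beta_*$ there are exactly three, two of which are stable. None is magnetized. In finite random networks of large connectivity, the stable phases survive for a time exponential in the number of neurons. To first order in $q$, adaptation raises the transition temperature. For $q>1/\sqrt2$ there is no transition at any temperature.

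PACS numbers: 87.18.Sn, 05.70.Fh, 02.50.Ey

Recurrent networks that keep learning from their own activity have been studied as models of memory maintenance [1], through Lyapunov functions for deterministic neurons [2], and by the replica method when the two time scales are infinitely separated [3, 4]. For clipped synapses with stochastic learning [5], the diluted network was solved in [6] with a learning rate of order $1/K$, where $K$ is the connectivity. Mannarelli, Nardulli and Stramaglia [7] asked what happens when the rate $q$ stays positive as $K\to\infty$, so that synaptic correlations of every order matter. They proposed flow equations for the distribution of the mean input synapse. From these they found numerically a ferromagnetic phase whose critical temperature falls with $q$. More recently, dynamical mean-field equations with ongoing plasticity have been derived for analog neurons and studied numerically and in limiting regimes [8, 9]. To our knowledge, neither global convergence nor a count of the stationary states has been proved for such a stochastic double dynamics at positive learning rate. Here we prove both, at small $q$, for the two-state case of the model of [7]. A discontinuous transition does occur, but its order parameter and its dependence on $q$ differ from those proposed there.

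The network has $N$ neurons $s_i=\pm1$. Each neuron independently chooses $K$ distinct inputs at random among the others. It is connected to them by synapses $J_{ij}=\pm1$ and feels the field $h_i=K^{-1}\sum_jJ_{ij}s_j$. In one time step the neurons are first redrawn independently, with means $\tanh\beta h_i(t)$. Then each synapse, independently with probability $q$, is overwritten by $s_i(t+1)s_j(t+1)$. This is the model of [7] with the silent state suppressed ($a\to+\infty$ in their notation).

To describe the initial data, give the neurons i.i.d. labels $\alpha_i$ in an arbitrary probability space, independently of the graph. The label determines $s_i(0)$. Given the labels, the initial synapses are independent with means $X_0(\alpha_i,\alpha_j)$, where $X_0$ is any measurable function with values in $[-1,1]$. This covers any fixed number of stored patterns or sequences. We call $X_0=0$ the *blank start*. We call $s_i(0)=\alpha_i=\pm1$, $J_{ij}(0)=\alpha_i\alpha_j$ the *one-pattern start*.

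Put $\lambda=1-q$ and $w_\tau=q\lambda^\tau$. As $K\to\infty$ with $N>K$, the neurons become, on every finite time interval, independent copies of the following process (see the Appendix). If $\mathcal F_t$ denotes its label and its history up to time $t$, then

$$E[s_{t+1}\mid\mathcal F_t]=\tanh\beta h_t, \tag{1}$$

$$h_t=\sum_{\tau=0}^{t-1}w_\tau C_t(\tau)s_{t-\tau}+\lambda^tE'[X_0(\alpha,\alpha')s'_t],\qquad C_t(\tau)=E[s_ts_{t-\tau}]. \tag{2}$$

Here $E'$ averages over an independent copy. We call this process a *solution*. A self-coupling of the same form appears in [8]. The flow equation of [7] instead samples the postsynaptic neuron independently of its own synapses, which removes this feedback.

A *stationary state* is a stationary process, indexed by $\mathbb Z$, that satisfies (1) with

$$h_t=\sum_{\tau\ge0}w_\tau C_t(\tau)s_{t-\tau}. \tag{3}$$

Equations (1) and (3) also define a continuous map $\mathcal T$ on the compact convex set $\mathcal P$ of laws of histories $(s_u)_{u\le0}$, with the weak topology. Its orbits are solutions: take the history as the label and $X_0=\sum_\tau w_\tau s_{-\tau}s'_{-\tau}$. Its fixed points are the stationary states, and stability will refer to this map.

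The model is invariant under the local transformations $s_i\to\sigma_is_i$, $J_{ij}\to\sigma_i\sigma_jJ_{ij}$, with $\sigma_i=\pm1$. As Elitzur's theorem [10] suggests, this symmetry is never broken. For every $\beta$ and every $q>0$, a classical coupling argument [11] gives $E[s_t\mid\alpha]\to0$ (Lemma 1). The magnetization and the overlaps with all stored patterns therefore vanish at long times. Phases can still be distinguished by an invariant quantity such as $(NK)^{-1}\sum J_{ij}s_is_j$, whose stationary value is

$$\mathcal E=\sum_\tau w_\tau C(\tau)^2 .$$

If $C(\tau)$ stays near $m^2$ over the lifetime of a synapse, (1) and (3) suggest the equation

$$m=\tanh(\beta m^3). \tag{4}$$

The power series of $\operatorname{artanh}(m)/m^3$ shows that it is strictly convex in $m^2$, and it diverges at both ends of $(0,1)$. Let $\beta_*\simeq2.017$ be its minimum, attained at $m_*\simeq0.889$. The nonnegative roots of (4) are $0$ alone for $\beta<\beta_*$, and $0<m_-<m_+$ for $\beta>\beta_*$. Our main result says that these roots account for all the long-time behaviour.

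**Theorem 1.** *Let $\beta>0$, $\beta\ne\beta_*$. There is $q_0(\beta)>0$ such that the following holds for $0<q<q_0(\beta)$.*

1. *If $\beta<\beta_*$ there is exactly one stationary state, $\Pi_0$. If $\beta>\beta_*$ there are exactly three, $\Pi_0$, $\Pi_-$ and $\Pi_+$.*
2. *For all initial data, the solution shifted by time $t$ converges in law to one of these states as $t\to\infty$.*
3. *$\Pi_0$ is asymptotically stable and attracts the blank start. If $\beta>\beta_*$, then $\Pi_+$ is asymptotically stable and attracts the one-pattern start, and $\Pi_-$ is unstable.*
4. *In each state $E[s_t]=0$ and $C(\tau)\to0$ as $\tau\to\infty$. However, for some $b=b(\beta)>0$, one has $C(\tau)\to m^2$ as $q\to0$, uniformly for $1\le\tau\le e^{b/q}$. Here $m=0,m_-,m_+$ respectively. In particular $\mathcal E\to m^4$.*

The bound $q_0$ does not depend on the initial data. Thus no choice of stored memories produces a limit cycle, chaos or endless aging. In $\Pi_+$ the network sustains a single pattern, which drifts very slowly. The content of the pattern is eventually lost, while the presence of a pattern is retained forever.

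This remaining bit of information is robust at finite size and finite connectivity.

**Theorem 2.** *Let $\beta$ and $q$ be as in Theorem 1. Fix a metric for $\mathcal P$ and $\eta>0$. There are $K_0$, $t_1$ and $b>0$ such that, for all $N>K\ge K_0$, the following holds with probability at least $1-\eta$. The empirical law of the $N$ histories stays within $\eta$ of $\Pi$ at all times $t_1\le t\le e^{bN}$, where:*

- *for $\beta<\beta_*$, $\Pi=\Pi_0$ and the initial configuration is arbitrary;*
- *for $\beta>\beta_*$, $\Pi=\Pi_0$ for the blank start and $\Pi=\Pi_+$ for the one-pattern start.*

We next ask how the transition moves with the learning rate.

**Theorem 3.** *Let*

$$\kappa=\frac{5-6m_*^2}{4m_*^2}\simeq0.080 .$$

*Fix $\theta\in\mathbb R$ and put $\beta=\beta_*(1-\theta q)$. For sufficiently small $q$, the stationary state is unique if $\theta>\kappa$, and there are at least three stationary states if $\theta<\kappa$.*

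Since $\kappa>0$, order appears at a higher temperature than in the adiabatic limit. For comparison, a formal expansion of the equations of [7] for two-state neurons gives $\beta_*(1+q/6)$. Those equations contain the disordering effect of synaptic fluctuations. They omit the correlation between a neuron and the synapses it has recently written, which acts in the opposite direction and is larger. The value of $\kappa$ is specific to alternate updating.

Fast learning removes the transition altogether.

**Theorem 4.** *If $q>1/\sqrt2$, then for every $\beta$ there is exactly one stationary state, and every solution converges to it.*

A discontinuous transition that breaks no symmetry, and disappears as a parameter is varied, is also familiar from lattice gauge theory [12].

The proof of Theorem 1 has a global part and a local part. The global part uses a functional related to those of [2, 13], which decreases up to an error $O(q^2)$ per step. It has a continuum of critical points at which some neurons are unpolarized. We exclude these by an escape estimate in the spirit of stochastic approximation [14]. The local part shows that the self-consistency map is close to an explicit linear map, even though each neuron is bistable. This is possible because correlations do not depend on the overall sign of a history.

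In summary, for two-state neurons at small positive learning rate, we have classified the stationary states of the double dynamics and proved convergence from all initial data. The ordered phase has no magnetization, is exponentially long-lived in finite networks, and is favoured by adaptation to first order in $q$. We have not computed $q_0(\beta)$, described intermediate learning rates, or treated the three-state neurons of [7]. For the latter, forgetting depends on activity and the functional used below does not apply.

## Appendix

Constants in $O(\cdot)$ depend only on $\beta$ and on the number $c$ under discussion. The symbol $o(1)$ refers to $q\to0$ and is uniform in time and in the initial data. In Lemmas 2–8, $\beta$ may depend on $q$ provided it converges, and objects that do not involve $q$ are then evaluated at its limit. To *couple* two processes means to update them with the same uniform random variables. We write $v_t=\tanh\beta h_{t-1}$ for the conditional mean of $s_t$, and $n=\lceil q^{-2}\rceil$.

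**Derivation of (1) and (2).** Couple each neuron $s_i$ with a copy $\tilde s_i$ of the limiting process having label $\alpha_i$. These copies are independent. Build synapses $\tilde J_{ij}$ from them, using the same initial values and rewriting times as in the network.

Given the label and history of $\tilde s_i$, the $K$ terms $\tilde J_{ij}(t)\tilde s_j(t)$ are independent, and their mean is (2). Let $p_t$ be the largest probability, over $i$, that $s_i$ and $\tilde s_i$ have differed by time $t$. Then $p_0=0$ and $p_{t+1}\le p_t+\beta(4p_t+K^{-1/2})$. Hence $p_t\to0$ as $K\to\infty$, for each $t$. ∎

A *kernel* is an array $k_t(\tau)$, with $t\in\mathbb Z$, $\tau\ge0$ and $|k_t(\tau)|\le2$. Numbers are identified with constant kernels. For any array set

$$\bar k_t=\sum_\tau w_\tau k_t(\tau),\qquad \|k\|_w=\sup_t\Big(\sum_\tau w_\tau k_t(\tau)^2\Big)^{1/2}.$$

**Lemma 1.** *For each kernel $k$ there is exactly one law $P_k$ on $\{\pm1\}^{\mathbb Z}$ satisfying (1) with $h_t=\sum_\tau w_\tau k_t(\tau)s_{t-\tau}$. It is invariant under $s\to-s$, and its correlations tend to zero. For every solution, $E[s_t\mid\alpha]\to0$.*

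*Proof.* Couple two copies with arbitrary pasts. At each step they agree with probability bounded below. After $j$ consecutive agreements, they disagree with probability $O(\lambda^j)$. So each attempt to agree forever succeeds with probability bounded below, and the length of a failed attempt has an exponential tail.

The copies therefore coalesce, uniformly in their pasts. Sending the starting time to $-\infty$ gives existence, uniqueness and decay of correlations. Uniqueness gives the symmetry. For the last claim, apply the same coupling to a solution with given label and its negative. Their equations differ only by a term $O(\lambda^t)$. ∎

Define $\Phi(k)_t(\tau)=E_k[s_ts_{t-\tau}]$. Call a process on $\mathbb Z$ satisfying (1) and (3) *entire*. Entire processes are exactly the laws $P_k$ with $\Phi(k)=k$. The series for the field converges uniformly, so every limit of solutions shifted by times tending to infinity is entire.

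We now introduce the functional. Work in the space $L^2$ of a solution, with the Hilbert–Schmidt norm for operators. Put

$$J_t=\sum_{\tau\ge0}w_\tau\,s_{t-\tau}\otimes s_{t-\tau},\qquad \nu_t=\|J_t\|,\qquad D_t=v_{t+1}\otimes v_{t+1}-J_t .$$

For $u\le0$ we use the given history $s_u$ if the initial datum belongs to $\mathcal P$, and put $s_u=0$ otherwise. In both cases set $v_u=s_u$. Let $t_0=1$ for data in $\mathcal P$ and for the blank start, and $t_0=n$ otherwise. The operator $J_t$ is positive semidefinite, has trace at most one, and $|\nu_{t+1}-\nu_t|\le2q$.

The noises $s_u-v_u$ are orthogonal to the past. This has three consequences:

$$|h_t-J_tv_t|\le2q\qquad(t\ge t_0), \tag{5}$$

$$\sum_\tau w_\tau\big(C_t(\tau)-\langle v_t,v_{t-\tau}\rangle\big)^2\le2q, \tag{6}$$

$$\|J_{t'}-J_t\|\le q\sum_{u=t}^{t'-1}\|D_u\|+q\sqrt{t'-t}. \tag{7}$$

For (5), only the term $\tau=0$ contributes to $J_t(s_t-v_t)$. Estimate (6) is Bessel's inequality. For (7), the tensors $s_u\otimes s_u-v_u\otimes v_u$ are mutually orthogonal and have norm at most one.

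With $H(v)=\int_0^v\operatorname{artanh}y\,dy$, define

$$\mathcal L_t=E\,H(v_t)-\frac\beta2\langle v_t,J_tv_t\rangle+\frac\beta4\|J_t\|^2 .$$

**Lemma 2.** *For $t\ge t_0$,*

$$\mathcal L_{t+1}-\mathcal L_t\le-\frac14\|v_{t+1}-v_t\|^2-\frac{\beta q}2\|D_t\|^2+O(q^2). \tag{8}$$

*Proof.* First replace $v_t$ by $v_{t+1}=v_t+\Delta$. Since $H''\ge1$ and $H'(v_{t+1})=\beta h_t$, the change is at most

$$\beta\langle h_t-J_tv_t,\Delta\rangle-\tfrac12\|\Delta\|^2-\tfrac\beta2\langle\Delta,J_t\Delta\rangle\le4\beta^2q^2-\tfrac14\|\Delta\|^2 .$$

Next replace $J_t$ by $J_{t+1}=J_t+q(s_{t+1}\otimes s_{t+1}-J_t)$. The change is

$$-\tfrac{\beta q}2\langle D_t,s_{t+1}\otimes s_{t+1}-J_t\rangle+O(q^2).$$

The tensor $D_t$ is built from $\mathcal F_t$-measurable vectors. Hence $s_{t+1}$ may be replaced by $v_{t+1}$ in the scalar product. ∎

Let $M(c)$ be the largest root of $M=\tanh(\beta cM)$, and put

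$$\psi(c)=\min_{|v|\le1}\big(H(v)-\tfrac12\beta cv^2\big),\qquad f(c)=\psi(c)+\tfrac14\beta c^2 .$$

The minimum is attained exactly at $\pm M(c)$, so $f'(c)=\frac\beta2(c-M(c)^2)$. The set $Z$ of zeros of $f'$ consists of the squares of the roots of (4). For $\beta>\beta_*$ write $c_\pm=m_\pm^2$. Then $f$ increases on $[0,c_-]$, decreases on $[c_-,c_+]$, and increases afterwards. For $\beta<\beta_*$ it increases everywhere. Moreover,

$$\mathcal L_t-f(\nu_t)=E\big[H(v_t)-\tfrac12\beta\nu_tv_t^2-\psi(\nu_t)\big]+\tfrac\beta2\big(\nu_t\|v_t\|^2-\langle v_t,J_tv_t\rangle\big), \tag{9}$$

and both terms on the right are nonnegative.

Consider a sequence with $q\to0$, and times $u\ge t_0$ at which $\|v_{u+1}-v_u\|+\|D_u\|\to0$ and $\nu_u\to c$. We call such times *balanced*. By (5), $v=v_{u+1}$ satisfies $\|v\|^2\to c$ and $\|v-\tanh\beta cv\|\to0$. There are two cases. Either $c=0$ and $\mathcal L_u\to0$, or $\beta c>1$ and $|v|$ converges in law to $M(c)$ with probability $c/M(c)^2$ and to $0$ otherwise. In the second case

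$$c\le M(c)^2,\qquad \mathcal L_u\to\tilde f(c):=\frac{c}{M(c)^2}\psi(c)+\frac\beta4c^2 . \tag{10}$$

Put $\Lambda=\ln^2(1/q)$. A *block* is an interval of $\lceil\Lambda/q\rceil$ steps starting at or after $t_0$. It is *calm* if $\mathcal L$ decreases by less than $q$ from its beginning to its end.

**Lemma 3.** *Throughout a calm block, $\nu_t=c+o(1)$ and $\mathcal L_t=f(c)+o(1)$ for some $c\in Z$.*

*Proof.* By (8), $\mathcal L$ varies by $O(q\Lambda)$ on the block, and the time averages satisfy

$$\operatorname{Av}\|v_{t+1}-v_t\|^2=O(q^2),\qquad \operatorname{Av}\|D_t\|^2=O(q). \tag{11}$$

Choose $u$ in the first half with $\|v_{u+1}-v_u\|+\|D_u\|=O(\sqrt q)$, and pass to a subsequence with $\nu_u\to c$. By (7), $J_t$ varies by $O(\Lambda\sqrt q)$ on the block. The case $c=0$ is thus settled. Otherwise $\beta c>1$, and by (10) it suffices to show that the limiting law of $v_{u+1}$ has no atom at zero.

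Write $v_{u+1}=\sqrt{c'}\,\hat v$ with $\|\hat v\|=1$, so that $c'\to c$. On the block,

$$\|J_t-c'\hat v\otimes\hat v\|=O(\Lambda\sqrt q). \tag{12}$$

On the second half define $y_t=J_t\hat v$ and $r_t=\langle v_{t+1},\hat v\rangle$. Then $|y_t|\le1$ and

$$y_{t+1}-y_t=q(r_ts_{t+1}-y_t).$$

The conditional mean of this increment is $qD_t\hat v=q(r_t\tanh\beta h_t-y_t)$.

Let $v_t^\perp=v_{t+1}-r_t\hat v$. We have

$$\|v_{t+1}\otimes v_{t+1}-c'\hat v\otimes\hat v\|^2=(r_t^2-c')^2+2r_t^2\|v_t^\perp\|^2+\|v_t^\perp\|^4 .$$

By (11) and (12), both $r_t^2-c'$ and $\|v_t^\perp\|$ have mean square $O(\Lambda^2q)$ over time. By (5),

$$h_t-r_ty_t=(J_t-c'\hat v\otimes\hat v)v_t^\perp-J_t(v_{t+1}-v_t)+O(q),$$

and hence

$$\operatorname{Av}\|h_t-r_ty_t\|=O(\Lambda^2q). \tag{13}$$

Choose $\gamma,\delta>0$ such that $|r^2-c|\le\delta$ and $|y|\le\delta$ imply

$$y\big(r\tanh(\beta ry)-y\big)\ge\gamma y^2,\qquad(|r|-|y|)^2\ge c/2 .$$

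Let $\phi(y)=\ln(y^2+a)$ with $a=2q/\gamma$. Its $j$-th derivative is $O(q^{-j/2})$ for $j=1,2,3$. With $\sigma_t^2=E[(r_ts_{t+1}-y_t)^2\mid\mathcal F_t]\le4$, Taylor's formula gives

$$q^{-1}E[\phi(y_{t+1})-\phi(y_t)\mid\mathcal F_t]=\phi'(y_t)D_t\hat v+\tfrac q2\sigma_t^2\phi''(y_t)+O(\sqrt q).$$

Take expectations and average over time. The times with $|r_t^2-c|>\delta$ form a fraction $O(\Lambda^2q)$, and contribute $O(\Lambda^2\sqrt q)$. The event $|y_t|>\delta$ contributes $O(\sqrt q)$, by (11). In the remaining case, (13) lets us replace $h_t$ by $r_ty_t$ at a cost $O(\Lambda^2\sqrt q)$. The first two terms are then at least

$$\frac{2\gamma y_t^2(y_t^2+a)+q\sigma_t^2(a-y_t^2)}{(y_t^2+a)^2}\ge\frac{2\gamma y_t^4+\gamma ca^2/4}{(y_t^2+a)^2},$$

which is bounded below by a positive constant.

The left side telescopes, and its average is $O(\ln(1/q)/\Lambda)=o(1)$. Therefore $\operatorname{Av}P(|y_t|\le\delta)\to0$. Since $\|y_t-\sqrt{c'}\,v_{u+1}\|\to0$ by (12), there is no atom at zero. ∎

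**Lemma 4.**

*(a) For $t_0\le t\le t'$ one has $\mathcal L_{t'}\le\mathcal L_t+o(1)$, and $[t,t+q^{-3}]$ contains a calm block.*

*(b) For every solution there is $c\in Z$ such that $\nu_t=c+o(1)$ and $\mathcal L_t=f(c)+o(1)$ at all sufficiently late times.*

*(c) If the relations in (b) hold for $t\ge t'\ge t_0$, then $\sum_\tau w_\tau(C_t(\tau)-c)^2=o(1)$ for $t\ge t'+n$.*

*Proof.* (a) Divide $[t,\infty)$ into blocks. Inside a block, $\mathcal L$ can rise by at most $O(q\Lambda)$. Across a block that is not calm, it falls by at least $q$. Since $\mathcal L$ is bounded, at most $O(1/q)$ consecutive blocks fail to be calm. Lemma 3 assigns to each calm block a value in the finite set $f(Z)$. For small $q$ these values cannot increase from one calm block to the next. This proves (a).

(b) The assigned values are eventually equal to some $\ell$. The bound on rises inside blocks then gives $\mathcal L_t=\ell+o(1)$ at all late times. By (8), at such times

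$$\|v_{t+1}-v_t\|=o(1),\qquad q\sum_{t\le u\le t+1/q}\|D_u\|^2=o(1).$$

So every late time is within $o(1/q)$ steps of a balanced time. By (10), $\nu_t$ is within $o(1)$ of the set

$$\{0\}\cup\{c:\ \beta c>1,\ c\le M(c)^2,\ \tilde f(c)=\ell\}.$$

This set is finite. That is clear for $\beta\le\beta_*$. For $\beta>\beta_*$, the function $\tilde f$ is analytic near $[c_-,c_+]$, and it is nonconstant because $\tilde f(c_\pm)=f(c_\pm)$. Since $\nu_t$ moves by at most $2q$ per step, it stays near one point of the set. The calm blocks show that this point lies in $Z$ and that $f$ equals $\ell$ there.

(c) Both terms in (9) are $o(1)$. The first gives $\|v_t\|^2=M(c)^2+o(1)=c+o(1)$. The second then gives $\|J_t-v_t\otimes v_t\|=o(1)$. Also $\|v_{t+1}-v_t\|=o(1)$, by (8).

If $c=0$, the claim follows from (6). If $c>0$, then (7) shows that $v_{t-\tau}=\pm v_t+o(1)$ in $L^2$ whenever $q\tau$ is bounded. The sign is $+$, because consecutive vectors are close. Now apply (6). ∎

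We turn to the local analysis. Fix $c\le1$ with $\beta c>1$, and put

$$m=M(c),\qquad g=\beta c(1-m^2),\qquad x_t=\sum_\tau w_\tau s_{t-\tau}.$$

Strict concavity of $\tanh$ on the positive axis gives $g<1$. For small $\delta>0$, the *wells* are the sets $|x-m|\le\delta$ and $|x+m|\le\delta$. Since $x_t$ moves by at most $2q$ per step, it cannot jump between them. From now on $q$ is small depending on $\delta$, but the constants in $O(\cdot)$ in Lemmas 6–8 do not depend on $\delta$.

**Lemma 5.** *For each small $\delta$ there are $\epsilon\in(0,\delta]$ and $b\in(0,1/4)$ with the following property. Put $T=\lceil e^{b/q}\rceil$. If $\|k-c\|_w\le\epsilon$ and $q$ is small, then, given any past up to time $t-T$, the probability that $x_t$ lies outside the wells is at most $T^{-9}$.*

*Proof.* We have $x_{t+1}-x_t=q(s_{t+1}-x_t)$ and $|h_t-cx_t|\le\epsilon$. The flow $\dot x=\tanh(\beta cx)-x$ attracts $(0,1]$ to $m$. By the Azuma and Gronwall inequalities, $x_t$ follows this flow over any fixed interval of the time $qt$, to any fixed accuracy, provided $\epsilon$ and $q$ are small. The exceptional probability is exponentially small in $1/q$, uniformly in the past.

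Choose a time after which the flow maps $\{|x-m|\le\delta/2\}$ into $\{|x-m|\le\delta/4\}$, and iterate. For some $b'\in(0,1)$, a path starting within $\delta/2$ of $\pm m$ leaves its well in the next $j$ steps with probability at most $je^{-b'/q}$. Set $b=b'/11$.

From any past, $\lceil\sigma/q\rceil$ consecutive spins of a suitable sign produce $|x|\ge1-e^{-\sigma}$. Choose $\sigma>0$ so small that this has probability at least $e^{-b/2q}$. Decrease $\epsilon$ so that, with probability at least $1/2$, the path then follows the flow to within $\delta/2$ of $\pm m$.

Each such trial lasts a constant multiple of $1/q$ steps. The probability that all trials in $T$ steps fail is doubly exponentially small. The probability of a subsequent exit is at most $Te^{-11b/q}$. ∎

Using one fixed $\delta$ to control the sign of $x$, and arbitrarily small $\delta$ to control its size, we obtain

$$\|k-c\|_w\to0\quad\Longrightarrow\quad\Phi(k)_t(\tau)\to M(c)^2\ \text{ uniformly for }1\le\tau\le T. \tag{14}$$

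Indeed, in $E_k[v_ts_{t-\tau}]$ one may replace $v_t$ by $m\operatorname{sgn}x_{t-\tau-1}$, and then $s_{t-\tau}$ by $v_{t-\tau}$. For $c=0$, (14) holds for all $\tau\ge1$, since $|h_t|\le\|k\|_w$.

Let $k,k'$ be kernels within $\epsilon$ of $c$. Write $d=k-k'$ and $R(G)=E_kG-E_{k'}G$. Let $h_t$ and $h'_t$ be the two fields, evaluated on the same path.

**Lemma 6.** *Let $G=O(1)$ be a function of $(s_u)_{u\le t}$ with $G(-s)=G(s)$. Suppose that, for $j\ge2n$, altering the spins before time $t-j$ changes $G$ by $O(\lambda^j)$. Suppose also that*

$$|G(s)-G(s')|\le\sum_\tau\ell_\tau\mathbf 1\{s_{t-\tau}\ne s'_{t-\tau}\}$$

*whenever both paths stay in the same well during $[t-n,t]$. Then*

$$R(G)=O\Big(\big(q+\sum_\tau\ell_\tau\big)\|d\|_w\Big).$$

*Moreover, $R(s_ts_{t-\tau})=O((\tau+T)\|d\|_w)$ for every $\tau$.*

*Proof.* Couple two copies driven by $k'$. When they are in the same well at time $u$, their probability of disagreeing at time $u+1$ is at most

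$$\sum_\tau\gamma_u(\tau)\mathbf 1\{\text{they disagree at }u-\tau\},\qquad \gamma_u(\tau)=\beta\big(1-m^2+O(\delta)\big)w_\tau|k'_u(\tau)|.$$

By the Cauchy–Schwarz inequality, there is $\omega>0$ such that, for small $\delta$ and $q$,

$$\sum_\tau\gamma_u(\tau)e^{\omega q(\tau+1)}\le g':=\tfrac12(1+g)<1. \tag{15}$$

We first show that copies with arbitrary pasts can be made to agree forever, up to a global sign, after a time $\Theta$ with $E\Theta^2=O(T^2)$. Run both for $T$ steps. If they are in opposite wells, reverse the whole history of one; the dynamics is invariant under this operation. Then run them coupled for $2n$ steps.

By Lemma 5, they stay in one well with probability $1-o(1)$. By (15) and induction, a disagreement at the $j$-th of these steps, before any exit, has probability at most $e^{-\omega qj}$. So they agree on the last $n$ steps with probability $1-o(1)$. Afterwards, a first disagreement $j$ steps later has probability $O(\lambda^{n+j})$. Restart after any failure. Each attempt is final with probability at least $1/2$, and the length of a failed attempt is $O(T)$ apart from this geometric tail. This gives the bound on $\Theta$.

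Now change the kernel from $k'$ to $k$, one time after another. By Lemma 1,

$$R(G)=\tfrac12\sum_{r<t}E\big[(\tanh\beta h_r-\tanh\beta h'_r)\,(G(s^{r,+})-G(s^{r,-}))\big]. \tag{16}$$

The two paths $s^{r,\pm}$ share a past with law $P_k$ up to time $r$. They have spin $\pm1$ at time $r+1$, and are then driven by $k'$. The first factor is $O(\|d\|_w)$ and depends only on the common past, so the continuations may be joined in any way.

For $j=t-r>T^3$, use the construction above. Since $G$ is even, the second factor has conditional mean $O(T^2/j^2+\lambda^{j/3})$. These terms sum to $O(\|d\|_w/T)$.

For $j\le T^3$, simply couple the continuations. Each path has a law of bounded density with respect to the law of a mixed kernel, to which Lemma 5 applies. So both paths stay in one well from time $\min(r,t-n)$ to time $t$, except with probability $O(T^{-6})$. The exceptions contribute $O(T^{-3}\|d\|_w)$ in total.

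Let $p(u,r)$ be the probability that the two paths disagree at time $u$, having been in the same well at all times from $r+1$ to $u-1$. It vanishes for $u\le r$ and equals one at $u=r+1$. For $u\ge r+1$,

$$p(u+1,r)\le\sum_\tau\gamma_u(\tau)\,p(u-\tau,r).$$

Summing over the relevant $r$ and using induction on $u$ gives $\sum_rp(u,r)\le1/(1-g')$. The remaining part of (16) is therefore $O(\|d\|_w\sum_\tau\ell_\tau)$.

For $G=s_ts_{t-\tau}$, bound the last $\tau+1$ terms of (16) trivially, and use $\Theta$ for the others. ∎

For an array $d$, let $\mu$ be the unique bounded solution of

$$\mu_{t+1}=g\sum_\tau w_\tau\mu_{t-\tau}+\beta m(1-m^2)\bar d_t , \tag{17}$$

and put $(Ad)_t(\tau)=m(\mu_t+\mu_{t-\tau})$. Since $g<1$, we have $\sup|Ad|=O(\|d\|_w)$. For $c=0$, put $A=0$ and $\epsilon=\delta$.

**Lemma 7.** *For kernels $k,k'$ within $\epsilon$ of $c$,*

$$\|\Phi(k)-\Phi(k')-Ad\|_w=O(\delta\|d\|_w).$$

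*Proof.* Write $\approx$ for equality up to $O(\delta\|d\|_w)$. Suppose first that $\beta c>1$. Set

$$\xi_u=\operatorname{sgn}\sum_{\tau<n}w_\tau s_{u-\tau},\qquad\zeta_u=\xi_us_u-m .$$

While a path stays in one well, $\xi_u$ is the sign of that well. By Lemma 6, we may therefore exchange signs $\xi_u$ at most $n$ steps apart inside $R$. That lemma also bounds $R(\zeta_u)$, and $R(\zeta_u\zeta_{u'})$ for $|u-u'|\le n$, by $O(\|d\|_w)$.

Let $Y=1$, or $Y=\zeta_u$ with $t-n<u\le t$. Conditioning on time $t$ gives

$$R(\zeta_{t+1}Y)\approx R\big((\xi_t\tanh\beta h'_t-m)Y\big)+E_k\big[\xi_t(\tanh\beta h_t-\tanh\beta h'_t)Y\big].$$

On paths staying in a well, the function

$$V=\xi_t\tanh\beta h'_t-m-g\sum_{\tau<n}w_\tau\zeta_{t-\tau}$$

is $O(\delta)$. It satisfies the hypothesis of Lemma 6 with

$$\ell_\tau=O\big(w_\tau(\delta+|k'_t(\tau)-c|+\mathbf 1_{\tau\ge n})\big).$$

Hence $VY$ satisfies it with $\sum_\tau\ell_\tau=O(\delta)$, and $R(VY)\approx0$.

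In $h_t-h'_t=\sum_\tau w_\tau d_t(\tau)s_{t-\tau}$, replacing each spin by its conditional mean costs at most $\sqrt q\|d\|_w$ in $L^2$. By Lemma 5 it follows that

$$\xi_t(\tanh\beta h_t-\tanh\beta h'_t)\approx\beta m(1-m^2)\bar d_t\quad\text{in }L^1(P_k).$$

Therefore

$$R(\zeta_{t+1}Y)\approx g\sum_{\tau<n}w_\tau R(\zeta_{t-\tau}Y)+\beta m(1-m^2)\bar d_t\,E_kY. \tag{18}$$

For $Y=1$, comparison with (17) gives $R(\zeta_t)\approx\mu_t$.

For $Y=\zeta_u$ we have $E_kY=O(\delta)$, and the term with $t-\tau=u$ has weight at most $q$. Let $\Gamma$ be the supremum of $|R(\zeta_u\zeta_{u'})|$ over $0<|u-u'|\le n$. Then (18) gives $\Gamma\le g\Gamma+O(\delta\|d\|_w)$, so $\Gamma\approx0$.

In a well, $s_ts_{t-\tau}=(m+\zeta_t)(m+\zeta_{t-\tau})$. Hence $R(s_ts_{t-\tau})\approx(Ad)_t(\tau)$ for $1\le\tau\le n$. The lag $\tau=0$ contributes $O(\sqrt q\|d\|_w)$ to the norm. The lags $\tau>n$ contribute $o(\|d\|_w)$, by the last bound of Lemma 6, because $\lambda^n\le e^{-1/q}$ and $b<1/4$.

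Now let $c=0$, so that all fields are at most $\delta$. Couple $P_k$ and $P_{k'}$ from the remote past. The largest probability $p$ of disagreement satisfies $p\le\beta\delta p+\beta\|d\|_w$. Thus $R(s_u\tanh\beta h'_t)\approx0$ for $u\le t$. Also $E_k|h_t-h'_t|\le(\beta\delta+\sqrt q)\|d\|_w$. Together these give $R(s_us_{t+1})\approx0$. ∎

**Lemma 8.** *Let $c\in Z$, excluding the case $\beta=\beta_*$, $c=m_*^2$. There is $\epsilon>0$ such that, for small $q$, the map $\Phi$ has exactly one fixed point with $\|k-c\|_w\le\epsilon$. This fixed point is independent of $t$ and satisfies $\|k-c\|_w=o(1)$.*

*Proof.* We first bound $(1-A)^{-1}$ uniformly in $q$. This is trivial for $c=0$, so let $c=m^2>0$. The derivative of $\operatorname{artanh}(m)/m^3$ is $(1-3g)/(m^3(1-m^2))$, so $3g\ne1$.

On bounded sequences, let $S$ be the forward shift, and let $W=qS(S-\lambda)^{-1}$ be convolution with $w$. Factor $A=A_2A_1$, where $A_1d=\mu$. By (17),

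$$1-A_1A_2=(S-gW)^{-1}(S-g-2gW),$$

and

$$S-g-2gW=(S-\lambda)^{-1}(S-z_1)(S-z_2).$$

Here $z_1,z_2$ are the roots of $(z-g)(z-\lambda)=2gqz$:

$$z_1=g+O(q),\qquad z_2=1-q\,\frac{1-3g}{1-g}+O(q^2).$$

For $z>0$, $z\ne1$, the operator $(S-z)^{-1}$ has norm at most $1/|1-z|$. Hence

$$(S-g-2gW)^{-1}=(S-z_1)^{-1}\big[1+(z_2-\lambda)(S-z_2)^{-1}\big]$$

is uniformly bounded. So is $(1-A)^{-1}=1+A_2(1-A_1A_2)^{-1}A_1$.

Consider the map

$$k\mapsto k+(1-A)^{-1}(\Phi(k)-k)=\Phi(k)+A(1-A)^{-1}(\Phi(k)-k).$$

By Lemma 7, its Lipschitz constant on the $\epsilon$-ball is $O(\delta)$. By (14), it moves $c$ by $o(1)$. Its second form shows that it preserves the bound $|k|\le2$. For small $\delta$ it is therefore a contraction of this complete set of kernels. Its unique fixed point is within $o(1)$ of $c$, and is invariant under time shifts. ∎

**Proof of Theorem 1.** Lemma 8 gives one stationary state for each $c\in Z$. By Lemma 4, all limit points of a given solution are entire processes with kernel within $o(1)$ of the same $c\in Z$. By Lemma 8, they all equal the corresponding stationary state. This proves (2). It also proves (1), since a stationary state is itself a solution. Statement (4) follows from Lemma 1 and (14).

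For stability, let $\beta>\beta_*$ and $c\in\{0,c_+\}$. Let $U\subset\mathcal P$ be the set of data for which $\mathcal L_1<\frac12(f(c)+f(c_-))$ and $\nu_1$ lies strictly on the same side of $c_-$ as $c$. For $\beta<\beta_*$ take $c=0$ and $U=\mathcal P$. The set $U$ is open, and by Lemma 4 it contains the stationary state associated with $c$.

Start in $U$. When $\beta>\beta_*$, (9) and Lemma 4(a) prevent $\nu_t$ from crossing $c_-$. A calm block occurs by time $1+q^{-3}$. From then on $f(\nu_t)\le\mathcal L_t\le f(c)+o(1)$, and hence $\nu_t=c+o(1)$. By Lemmas 4(c) and 8, every limit of $\mathcal T^{t_i}P_i$, with $P_i\in U$ and $t_i\to\infty$, is the stationary state. Convergence is thus uniform on $U$, which proves asymptotic stability.

If $\Pi_-$ were stable, then by (2) its basin would be open. The three basins would then partition the connected set $\mathcal P$ into nonempty open sets, which is impossible.

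For the blank start, $\mathcal L_1=O(q^2)$ and $\nu_1=q$. The same barrier argument gives the limit $\Pi_0$.

For the one-pattern start, the local symmetry lets us take $s_u=1$ for all $u\le0$. Fix $\mu\in(m_-,m_+)$, so that $\tanh\beta\mu^3>\mu$. Let $\Omega_t$ be the event that $v_u\ge\mu$ for all $u\le t$.

Suppose $P(\Omega_t)\ge1-q$. Then $\langle v_t,v_{t-\tau}\rangle\ge\mu^2-2q$ for all $\tau$. By (6) and Azuma's inequality, except with probability $\exp(-q^{-1/2}/8)$,

$$h_t\ge\sum_\tau w_\tau\langle v_t,v_{t-\tau}\rangle v_{t-\tau}-O(q^{1/4}).$$

On $\Omega_t$ this implies $v_{t+1}\ge\mu$. By induction, $P(\Omega_t)\ge1-q$ for all $t\le2q^{-3}$.

During this time $\nu_t\ge\langle1,J_t1\rangle\ge\mu^2-o(1)$, and $\mu^2>c_-$. So there is a calm block with $c=c_+$. The barrier argument then gives the limit $\Pi_+$. ∎

**Proof of Theorem 2.** Let $\pi_t\in\mathcal P$ be the empirical law of the histories, extended to negative times by their initial values. We claim that for each $\eta'>0$ there are $K_0,l,b>0$ such that

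$$P\big(\operatorname{dist}(\pi_{t+1},\mathcal T\pi_t)>\eta'\big)\le e^{-2bN}\qquad(t\ge l,\ K\ge K_0). \tag{19}$$

For $\tau<l$, let $I^\tau_{ij}$ indicate that $j$ is an input of $i$ and that this synapse was last rewritten at time $t-\tau$. Fix $\varphi,\chi\in\{\pm1\}^N$, with averages $\bar\varphi,\bar\chi$.

A centred sum of $K$ variables in $[-1,1]$, independent or sampled without replacement, has moment generating function at most $e^{Kz^2/2}$ [15]. Apply this first to the rewriting times and then to the graph. For an absolute constant $b'>0$ and large $K$,

$$P\Big(\Big|\frac1{NK}\sum_{i,j}I^\tau_{ij}\varphi_i\chi_j-w_\tau\bar\varphi\bar\chi\Big|>K^{-1/4}\Big)\le4e^{-b'N\sqrt K}.$$

A union bound makes this estimate simultaneous for all $\varphi$, $\chi$ and $\tau<l$, except with probability $e^{-N}$. It may therefore be applied to vectors that depend on the dynamics.

Take $\chi_j=s_j(t)s_j(t-\tau)$, and take $\chi=1$ to count the older synapses. Let $\hat h_i$ be the field (3) computed with the correlations of $\pi_t$. Optimizing over $\varphi$ gives

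$$\frac1N\sum_i|h_i-\hat h_i|\le2lK^{-1/4}+2\lambda^l .$$

The new spins are conditionally independent. So the frequency of each finite word concentrates around its conditional mean, with exceptional probability exponentially small in $N$. Choosing $l$ and then $K_0$ large proves (19).

Let $U$ be the neighbourhood of $\Pi$ from the preceding proof. We may assume that it contains the $\eta$-ball about $\Pi$. Choose $r$ such that $\mathcal T^jU$ lies within $\eta/2$ of $\Pi$ for all $j\ge r$. By uniform continuity, choose $\eta'$ so that errors $\eta'$ at each of at most $2r$ steps accumulate to less than $\eta/2$.

With probability at least $1-e^{-bN}$, none of the events in (19) occurs before time $e^{bN}$. In that case, $\pi_t\in U$ implies that $\pi_{t+j}$ is within $\eta$ of $\Pi$ for $r\le j\le2r$, and this can be iterated.

It remains to enter $U$. For $\beta<\beta_*$ this is automatic. Otherwise, Theorem 1 provides a fixed time $t\ge l$ at which the limiting solution lies in $U$. By the derivation of (2), $\pi_t\in U$ with probability at least $1-\eta/2$ once $K_0$ is large. ∎

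**Proof of Theorem 3.** Put $c_*=m_*^2$. In this proof $M$ is evaluated at the actual value of $\beta$. Let $k$ be independent of time, with $\|k-c_*\|_w\to0$, and let $c=\bar k$. We claim that

$$\overline{\Phi(k)}=M(c)^2+\kappa c_*q+o(q). \tag{20}$$

By Lemma 5, outside an event of probability $o(q^2)$, the signs $\xi_u$ coincide and $\xi_ux_u=m_*+o(1)$ for all $-n\le u\le1$. We may therefore identify these signs below. Set

$$\mu=E_k[\xi_0s_0],\qquad z_u=\xi_ux_u-\mu,\qquad y_u=\xi_uh_u-c\mu,\qquad \sigma^2=E_kz_0^2 .$$

Then $\mu\to m_*$. By stationarity, $z_0$ and $y_0$ have means $o(q^2)$. Both are $o(1)$ outside the exceptional event.

We have $y_0-cz_0=\sum_\tau w_\tau(k(\tau)-c)\xi_0s_{-\tau}$. The coefficients sum to zero, so we may subtract $\tanh(\beta c\mu)$ from each $\xi_0s_{-\tau}$. Splitting each spin into its conditional mean and its noise gives

$$\|y_0-cz_0\|=O\big(\|k-c\|_w(\|y_0\|+\sqrt q)\big)+o(q).$$

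Hence $\|y_0-cz_0\|=o(\sigma+\sqrt q)$. Since $\beta_*c_*(1-c_*)=1/3$, expanding $\tanh$ yields

$$E_k[z_0\xi_0s_1]=\tfrac13\sigma^2+o(\sigma^2+q).$$

Square the relation $z_1=\lambda z_0+q(\xi_0s_1-\mu)$ and take expectations:

$$(1-\lambda^2)\sigma^2=\tfrac23q\sigma^2+q^2(1-c_*)+o(q\sigma^2+q^2).$$

Thus $\sigma^2=\frac34q(1-c_*)+o(q)$. Expanding $\mu=E_k\tanh\beta(c\mu+y_0)+o(q^2)$ to second order gives

$$\mu=\tanh(\beta c\mu)-\tfrac1{12}m_*q+o(q),\qquad\text{so}\qquad\mu=M(c)-\tfrac18m_*q+o(q).$$

Finally,

$$\overline{\Phi(k)}=E_k[s_1x_1]=q+\lambda\big(\mu^2+\tfrac13\sigma^2\big)+o(q)=M(c)^2+\tfrac14(5-6c_*)q+o(q),$$

which is (20).

On the other hand, writing $M=M(c)$,

$$M^2-c=M^2\Big(1-\frac{\operatorname{artanh}M}{\beta M^3}\Big)\le M^2\Big(1-\frac{\beta_*}\beta\Big), \tag{21}$$

with equality only for $M=m_*$. As $c\to c_*$, the right side is $-\theta c_*q+o(q)$.

By Lemma 4, the kernel of any stationary state is within $o(1)$ of $0$ or of $c_*$. Lemma 8 gives exactly one state near $0$. A state near $c_*$ must satisfy $\overline{\Phi(k)}=c$. For $\theta>\kappa$ this contradicts (20) and (21).

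Now let $\theta<\kappa$, and apply Lemma 7 at $c_*$. For $|c-c_*|\le\epsilon/2$, consider the map

$$k\mapsto c+\Phi(k)-\overline{\Phi(k)}$$

on time-independent kernels within $\epsilon$ of $c_*$. The operator $A$ sends such arrays to constants. By Lemma 7 and (14), the map is therefore a contraction of this set. Its fixed point $k_c$ is continuous in $c$, and by (14) it satisfies $\|k_c-c\|_w=o(1)$.

The continuous function $\overline{\Phi(k_c)}-c$ is negative at $c=c_*\pm\epsilon/2$, by (14) and (21). By (20), it is positive at the point where $M(c)=m_*$. It thus has at least two zeros, and each gives a stationary state. ∎

**Proof of Theorem 4.** For an entire process put $a_t=s_ts_{t-1}$. Then

$$E[a_{t+1}\mid\mathcal F_t]=\tanh(\beta s_th_t),\qquad s_th_t=q+\sum_{\tau\ge1}w_\tau C_t(\tau)\,a_t\cdots a_{t-\tau+1}\ge2q-1 .$$

Also $C_t(\tau)=E[a_t\cdots a_{t-\tau+1}]$.

Couple the variables $a_t$ of two entire processes from some initial time onwards. Let $p_t$ be their probability of disagreement. The mean value theorem gives

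$$p_{t+1}\le\frac{2\beta}{\cosh^2\big(\beta(2q-1)\big)}\sum_{\tau\ge1}w_\tau\,(p_t+\dots+p_{t-\tau+1}).$$

Since $\cosh^2y\ge2y$, the coefficients sum to at most

$$\frac{1-q}{q(2q-1)},$$

which is less than one when $2q^2>1$. So $p_t\to0$ as the initial time tends to $-\infty$. The two processes thus have the same kernel, and by Lemma 1 the same law.

An entire process exists by compactness. Being unique, it is stationary, and it is the limit of every solution. ∎

## References

[1] S. Shinomoto, J. Phys. A **20**, L1305 (1987).

[2] D. W. Dong and J. J. Hopfield, Network **3**, 267 (1992).

[3] A. C. C. Coolen, R. W. Penney and D. Sherrington, Phys. Rev. B **48**, 16116 (1993).

[4] V. Dotsenko, S. Franz and M. Mézard, J. Phys. A **27**, 2351 (1994).

[5] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[6] G. Lattanzi, G. Nardulli, G. Pasquariello and S. Stramaglia, Phys. Rev. E **56**, 4567 (1997).

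[7] M. Mannarelli, G. Nardulli and S. Stramaglia, *Diluted neural networks with adapting and correlated synapses*, arXiv preprint (July 2001).

[8] D. G. Clark and L. F. Abbott, *Theory of coupled neuronal-synaptic dynamics*, arXiv:2302.08985.

[9] Y. Hara and Y. Kabashima, *DMFT analysis of Hopfield network with plasticity*, arXiv:2605.22254.

[10] S. Elitzur, Phys. Rev. D **12**, 3978 (1975).

[11] W. Doeblin and R. Fortet, Bull. Soc. Math. France **65**, 132 (1937).

[12] E. Fradkin and S. H. Shenker, Phys. Rev. D **19**, 3682 (1979).

[13] C. M. Marcus and R. M. Westervelt, Phys. Rev. A **40**, 501 (1989).

[14] R. Pemantle, Ann. Probab. **18**, 698 (1990).

[15] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
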